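# On the Number of Fluctuations of Consistent Density Estimates

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $f_n$ be an estimate of a density $f$ on $R^d$ from $n$ independent observations, and let $N(\varepsilon)$ be the number of times that the sequence $f_1,f_2,\dots$ moves by at least $\varepsilon$ in $L_1$. On the class $G$ of densities on $[0,1]^d$ that are bounded by 2, no estimate has a rate of convergence. We show that the number of moves nevertheless obeys an exact law. A histogram satisfies

$$\sup_{f\in G}E\,N(\varepsilon)\sim\frac{2}{\pi\varepsilon^2}\qquad(\varepsilon\to0),$$

and no estimate that is consistent on $G$ has an asymptotically smaller supremum. In $L_p$ the exponent is $\max(2,p)$, and we give the best constant in closed form for $1\le p\le2$. For $p=1$ and estimates consistent for all densities on the cube, we find the best constant over the rearrangements of any given density. For mixtures of disjoint translates of one known density, which also have no $L_1$ rate, the expected count can be made to grow arbitrarily slowly.

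## 1. Introduction

Let $X_1,X_2,\dots$ be independent with density $f$ on $R^d$. An *estimate* is a sequence of Borel functions $f_n(x)=f_n(x,X_1,\dots,X_n)$. Fix $1\le p<\infty$. We call the estimate *consistent* on a class if $\|f_n-f\|_p\to0$ in probability for every $f$ in the class.

Devroye (1983) exhibited two small classes on which every estimate converges arbitrarily slowly in $L_1$. One consists of bounded densities on a cube, and the other of mixtures of translates of a single bump. Birgé (1986) obtained lower bounds of this kind at every sample size, instead of infinitely often; see also Devroye (1995). On such classes one cannot say how long an estimate takes to settle.

We ask whether one can say *how many times it has to be revised*. A sequence $x_1,x_2,\dots$ has $k$ *$\varepsilon$-fluctuations* in $L_p$ if there are indices

$$m_1<n_1\le m_2<n_2\le\dots\le m_k<n_k\quad\text{with}\quad\|x_{n_i}-x_{m_i}\|_p\ge\varepsilon\ \text{ for all }i.$$

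Let $N_p(\varepsilon)$ be the supremum of such $k$ for the random sequence $f_1,f_2,\dots$. An estimate that never changes has $N_p(\varepsilon)=0$, so the problem is to find how many fluctuations consistency costs.

The model for this question is the mean ergodic theorem. It has no rate (Krengel, 1978), but its fluctuations can be bounded (Jones, Ostrovskii and Rosenblatt, 1996; Jones, Kaufman, Rosenblatt and Wierdl, 1998; Avigad and Rute, 2015). In that setting the sequence is given, whereas we minimize over all consistent estimates. In statistics, Hjort and Fenstad (1992) count the sample sizes at which a given estimator misses its target, a quantity tied to its rate of convergence. Kelly and Mayo-Wilson (2010) show that consistent methods of causal discovery can be forced to reverse their conclusions repeatedly. We know of no earlier bounds on the fluctuations that consistency imposes on a density estimate.

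Put $Q=[0,1]^d$. We work with four classes, of which the second and third are Devroye's.

$D$: the densities that vanish outside $Q$.

$G$: the members of $D$ that are bounded by 2.

$G(g)$: the countable mixtures of disjointly supported translates of a fixed, known $g\in D$.

$R(\varphi)$: the rearrangements of $\varphi\in D$, that is, the $f\in D$ for which $\{f>t\}$ and $\{\varphi>t\}$ have the same Lebesgue measure $\alpha(t)$ for every $t>0$.

One estimate gives all our upper bounds on subclasses of $D$. Let $H_k$ be the histogram on the dyadic cubes of side $2^{-k}$, computed from the first $s_k=2^{k(d+2)}$ observations. The *dyadic histogram* is

$$f_n=H_k,\qquad s_k\le n<s_{k+1},\quad k=0,1,\dots.$$

Its cell width has the customary order $n^{-1/(d+2)}$. It does not depend on $p$ or $\varepsilon$.

Let $q=\max(2,p)$. With $B$ the beta function, define

$$\kappa_1=\frac2\pi,\qquad \kappa_p=\frac{4(p-1)}{B\big(\frac{p}{2p-2},\frac12\big)^2}\quad(1<p\le2).$$

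For example, $\kappa_{4/3}=3/4$, $\kappa_{3/2}=8/\pi^2$ and $\kappa_2=1$. For $p>2$, let $\kappa_p$ be the supremum of $\sum_iE|Y_i-Y_{i-1}|^p$ over finite martingales in $[-1,1]$ with $Y_0=0$. It lies between 1 and $2^{p-2}$; we have no closed form for it.

**Theorem 1.** *Let $p\ge1$.*

(i) *Every estimate that is consistent on $G$ satisfies*

$$\liminf_{\varepsilon\to0}\ \varepsilon^q\sup_{f\in G}E\,N_p(\varepsilon)\ge\kappa_p.$$

*The dyadic histogram is consistent on $G$, and for it the limit exists and equals $\kappa_p$.*

(ii) *For the dyadic histogram and each fixed $f\in G$, $\varepsilon^qN_p(\varepsilon)\to0$ almost surely and in mean. However, for every estimate consistent on $G$ and every positive function $a(\varepsilon)\to0$, there is an $f\in G$ for which*

$$\varepsilon^qN_p(\varepsilon)/a(\varepsilon)\to\infty\quad\text{almost surely as }\varepsilon\to0.$$

For the next result, let $\Phi$ be the standard normal distribution function, let $I(\alpha)=\Phi'(\Phi^{-1}(\alpha))$ with $I(0)=I(1)=0$, and put

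$$\sigma(\varphi)=\int_0^\infty I(\alpha(t))\,dt\in[0,\infty].$$

**Theorem 2.** *Let $p=1$, and consider estimates that are consistent on $D$. The dyadic histogram is one of them.*

(i) *For every such estimate and every $\varphi\in D$,*

$$\liminf_{\varepsilon\to0}\ \varepsilon^2\sup_{f\in R(\varphi)}E\,N_1(\varepsilon)\ge\sigma(\varphi)^2.$$

*For the dyadic histogram the limit exists and equals $\sigma(\varphi)^2$.*

(ii) *Let $\mathcal E\subset D$ be closed under rearrangement. If $\mathcal E$ is uniformly integrable, the dyadic histogram has $\sup_{\mathcal E}E\,N_1(\varepsilon)<\infty$ for every $\varepsilon>0$. Otherwise there is an $\varepsilon>0$ at which this supremum is infinite for every such estimate.*

(iii) *For every such estimate and every finite nonincreasing function $b$ on $(0,1)$, there is an $f\in D$ for which, almost surely, $N_1(\varepsilon)\ge b(\varepsilon)$ for all small $\varepsilon$.*

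**Theorem 3.** *Let $p\ge1$, let $g\in D$ have $\|g\|_p<\infty$, and let $b(\varepsilon)\to\infty$ as $\varepsilon\to0$. There is an estimate, consistent on $G(g)$, such that*

$$\sup_{f\in G(g)}E\,N_p(\varepsilon)\le b(\varepsilon)\ \text{ for all small }\varepsilon,\qquad \sup_{f\in G(g)}E\sum_n\|f_{n+1}-f_n\|_p\le2\|g\|_p+1.$$

*Remark 1. (A substitute for a rate.)* Divide the sample sizes into consecutive periods of any lengths. At most $N_1(\varepsilon)$ periods contain two estimates at distance $\varepsilon$ or more. For the dyadic histogram, the expected number of such periods is therefore at most $(2/\pi+o(1))\varepsilon^{-2}$, uniformly over $G$ and over the choice of periods. An unfavorable density can postpone the revisions for as long as it likes, but it cannot raise their number.

*Remark 2. (The two slow classes.)* The $L_1$ theorem of Devroye (1983) reads the same for $G$ and for $G(g)$. Fluctuations separate the two. On $G(g)$ an estimate can approach $f$ along a path of bounded expected length. On $G$, Theorem 1(ii) with $a(\varepsilon)=\sqrt\varepsilon$ shows that every consistent estimate has $\sum_n\|f_{n+1}-f_n\|_p=\infty$ almost surely for some $f$.

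Conversely, a rate at each individual density does not prevent fluctuations. The lower bound in Theorem 1(i) uses only the dyadic step functions in $G$, and at each of these the dyadic histogram has expected error $O(n^{-1/(d+2)})$.

*Remark 3. (The constants.)* The proofs show that every consistent estimate can be made to follow a prescribed martingale, while the histogram does little else. Parts of the resulting martingale problem are known. Mertens and Zamir (1977) found that $I$ governs the maximal $L_1$ variation of a bounded martingale, and De Meyer (2010) treated more general terminal laws. A continuous-time problem close to our case $1<p<2$ is solved through a differential equation by Backhoff-Veraguas and Zhang (2024). We need to count increments of a given size, with gaps allowed between them, so we prove the required statements in full.

*Remark 4. (Integrability.)* We have $I(\alpha)\sim\alpha\sqrt{2\log(1/\alpha)}$ as $\alpha\to0$, and $\alpha(t)\le1/t$. The $t$ with $\alpha(t)<t^{-2}$ contribute a finite amount to $\sigma(\varphi)$. Hence $\sigma(\varphi)<\infty$ if and only if $\int\varphi\sqrt{\log^+\varphi}<\infty$. By Theorem 2(i), this is the exact condition for $O(\varepsilon^{-2})$ fluctuations on $R(\varphi)$. It involves no smoothness.

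## 2. Proofs

Let $r_1,r_2,\dots$ be independent symmetric signs. A *pattern* is a Borel function $u=u(r_1,r_2,\dots)\ge0$ with $Eu=1$. Put $u_i=E(u\mid r_1,\dots,r_i)$, and let $\nu_p(u,\varepsilon)$ be the number of $\varepsilon$-fluctuations of $u_0,u_1,\dots$ in $L_p$.

*The family of a pattern.* Let $\rho_j(x)$ be the $j$-th Rademacher function of the first coordinate of $x\in Q$. For integers $j_1<j_2<\dots$, define on $Q$

$$f=u(\rho_{j_1},\rho_{j_2},\dots),\qquad h_i=u_i(\rho_{j_1},\dots,\rho_{j_i}),$$

and extend these functions by zero. The densities $f$ so obtained form the family of $u$. Under Lebesgue measure on $Q$, $(f,h_0,h_1,\dots)$ has the law of $(u,u_0,u_1,\dots)$. All these densities lie in $D$, and in $G$ when $u\le2$.

Write $J(x,\varepsilon)$ for the number of $\varepsilon$-fluctuations of a sequence $x$. An index is an endpoint of at most two fluctuations. Thus, for any two sequences, the triangle inequality gives

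$$J(x,\varepsilon+2\delta)\le J(y,\varepsilon)+2\,\#\{i:\|x_i-y_i\|_p>\delta\}.\tag{1}$$

The first lemma uses consistency to steer an estimate at successive sample sizes. Adams and Nobel (1998) used a strategy of this kind to rule out universal consistency for ergodic data.

**Lemma 1.** *Let $u$ be a pattern and $\tau>0$. Suppose that the estimate is consistent on $G$ and $u\le2$, or that $p=1$ and it is consistent on $D$. Then there are an $f$ in the family of $u$ and a random variable $T\ge0$ such that, under $f$, $ET\le\tau$ and*

$$N_p(\varepsilon)\ge\nu_p(u,\varepsilon+2\delta)-2T/\delta\qquad(\varepsilon>0,\ 0<\delta\le1).\tag{2}$$

*Proof.* We choose $n_0,j_1,n_1,j_2,\dots$ in this order, starting from $j_0=n_{-1}=0$. Suppose that $j_1,\dots,j_i$, and hence $h_i$, are fixed. By consistency at $h_i$ there is an $n=n_i>n_{i-1}$ for which

$$Z_i=\min(1,\|f_n-h_i\|_p)$$

has mean at most $\tau2^{-i-2}$ under $h_i$. Regard $Z_i$ as a Borel function on $Q^n$.

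Let $\mathcal A_l$ be the $\sigma$-field on $Q$ generated by $\rho_1,\dots,\rho_l$ and the last $d-1$ coordinates. Let $Z_{i,l}$ be the conditional expectation of $Z_i$ given $\mathcal A_l^{\otimes n}$ under Lebesgue measure. Then $0\le Z_{i,l}\le1$, and $Z_{i,l}\to Z_i$ in $L_1$ as $l\to\infty$.

If $j_i\le l<j_{i+1}$, then $E(f\mid\mathcal A_l)=h_i$, whatever the later indices are. Consequently

$$\int Z_{i,l}\,f^{\otimes n}=\int Z_{i,l}\,h_i^{\otimes n}=\int Z_i\,h_i^{\otimes n}.$$

For every $K$ it follows that

$$E_fZ_i-E_{h_i}Z_i\le K\int|Z_i-Z_{i,l}|+\int_{\{f^{\otimes n}>K\}}f^{\otimes n}.$$

The last integral depends only on $K$, $n$ and the law of $u$. Choose $K$, and then $l\ge j_i$, so that the right side is at most $\tau2^{-i-2}$. Put $j_{i+1}=l+1$.

For the resulting $f$, the variable $T=\sum_{i\ge0}Z_i$ has mean at most $\tau$. At most $T/\delta$ indices have $\|f_{n_i}-h_i\|_p>\delta$. Apply (1) to $(h_i)$ and $(f_{n_i})$. ∎

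Since $\tau$ is arbitrary, the supremum over the family of $u$ satisfies

$$\sup_fE\,N_p(\varepsilon)\ge\nu_p(u,\varepsilon')\qquad\text{for all }\varepsilon'>\varepsilon.\tag{3}$$

**Lemma 2.** *Let $f\in G$, or let $f\in D$ and $p=1$. Then the dyadic histogram converges to $f$ in $L_p$ almost surely. There are a pattern $u$, with the law of $f$ under Lebesgue measure on $Q$, and a random variable $T\ge0$ with $ET\le C_p$, such that for this estimate*

$$N_p(\varepsilon)\le\nu_p(u,\varepsilon-2\varepsilon^{3/2})+2T\varepsilon^{-3/2}\qquad(0<\varepsilon<1/4).\tag{4}$$

*The constant $C_p$ depends only on $p$.*

*Proof.* Let $P_k$ denote averaging over the dyadic cubes of side $2^{-k}$. List the first binary digits of the $d$ coordinates of a uniform point of $Q$, then the second digits, and so on. This turns $f$ into a pattern $u$ with $P_kf=u_{kd}$.

For $x\in Q$ we have $H_k(x)=4^{-k}S$, where $S$ is binomial with mean $4^kP_kf(x)$. Hence $E\|H_k-P_kf\|_2^2\le4^{-k}$, which gives $E\|H_k-P_kf\|_p\le2^{-k}$ for $p\le2$. For $p>2$ and $f\le2$, the inequality of Rosenthal (1970),

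$$E|S-ES|^p\le c_p\big((ES)^{p/2}+ES\big),$$

gives the same bound up to a constant.

Thus $T=\sum_k\|H_k-P_kf\|_p$ has mean at most $C_p$. Since $P_kf\to f$ in $L_p$, the histogram converges almost surely. Now apply (1) to $(H_k)$ and $(P_kf)$ with $\delta=\varepsilon^{3/2}$. ∎

We turn to the martingale problem. For $1\le p<2$ put $\beta=2/p\in(1,2]$, and let $w$ be the even solution of

$$w''=-p\,w^{1-\beta},\qquad w(0)=c=\kappa_p^{p/2}.\tag{5}$$

If $p>1$, then $(w')^2=\frac{p^2}{p-1}(c^{2-\beta}-w^{2-\beta})$. So $w$ reaches zero at distance

$$\int_0^c\frac{dw}{|w'|}=\frac{c^{1/p}}{2\sqrt{p-1}}\,B\Big(\frac p{2p-2},\frac12\Big)=1$$

from the origin. If $p=1$, the identity $I''=-1/I$ shows that $w(x)=2I((1+x)/2)$. In both cases $w$ is continuous and concave on $[-1,1]$, positive and smooth inside, and zero at the ends.

**Lemma 3.** *Let $1\le p<2$. There are numbers $\theta_k\to0$ with the following property. If $Y_0=x,Y_1,\dots$ is a martingale in $[-1,1]$, then the sum of the $L_p$ norms of any $k$ of its increments is at most $(w(x)^{1/p}+\theta_k)\sqrt k$.*

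*Proof.* Fix $\lambda>1$ and $0<\eta<1$. The function $v(y)=\lambda^pw(y/\lambda)$ solves the differential equation in (5), and $0<v(1)\le v\le v(0)$ on $[-1,1]$. By concavity and Taylor's formula, there is a $\delta>0$ such that for all $y,z\in[-1,1]$,

$$v(y)+v'(y)(z-y)-v(z)\ge\frac{1-\eta}\beta\,v(y)^{1-\beta}(z-y)^2\,1_{\{|z-y|\le\delta\}}.$$

Write $Y_i-Y_{i-1}=\Delta_i'+\Delta_i''$, where $\Delta_i'$ is the increment when its absolute value is at most $\delta$, and is zero otherwise. With $W_i=Ev(Y_i)$, the martingale property gives

$$W_{i-1}-W_i\ge\frac{1-\eta}\beta\,E\big[v(Y_{i-1})^{1-\beta}(\Delta_i')^2\big].$$

Hölder's inequality with exponents $2/p$ and $2/(2-p)$ now yields

$$\|\Delta_i'\|_p^2\le W_{i-1}^{\beta-1}E\big[v(Y_{i-1})^{1-\beta}(\Delta_i')^2\big]\le\frac{\beta W_{i-1}^{\beta-1}(W_{i-1}-W_i)}{1-\eta}.$$

If $W_i\ge(1-\eta)W_{i-1}$, the right side is at most $(1-\eta)^{-2}(W_{i-1}^\beta-W_i^\beta)$. These bounds telescope. The number of other indices is at most a constant $C=C(p,\lambda,\eta)$, because $W_i$ is nonincreasing and stays in $[v(1),v(0)]$. By the Cauchy–Schwarz inequality, any $k$ of the norms $\|\Delta_i'\|_p$ have sum at most

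$$(1-\eta)^{-1}v(x)^{1/p}\sqrt k+2C.$$

For the large parts, orthogonality gives

$$\sum_i\|\Delta_i''\|_p^p\le\delta^{p-2}\sum_iE(Y_i-Y_{i-1})^2\le\delta^{p-2}.$$

So any $k$ of the norms $\|\Delta_i''\|_p$ have sum at most $\delta^{1-\beta}k^{1-1/p}=o(\sqrt k)$. Finally, $(1-\eta)^{-1}v^{1/p}\to w^{1/p}$ uniformly on $[-1,1]$ as $\eta\to0$ and $\lambda\to1$. ∎

**Lemma 4.** *For every $p\ge1$, $\ \varepsilon^q\sup_{u\le2}\nu_p(u,\varepsilon)\to\kappa_p$ as $\varepsilon\to0$.*

*Proof.* Suppose that a pattern $u\le2$ has $k$ fluctuations. Sample $u_i-1$ at time zero and at their endpoints. This gives a martingale in $[-1,1]$, started at 0, with $k$ increments of norm at least $\varepsilon$. For $p\ge2$ it follows that $k\varepsilon^p\le\kappa_p$. For $p<2$, Lemma 3 gives $\varepsilon\sqrt k\le\sqrt{\kappa_p}+\theta_k$. This proves the upper bound.

*Lower bound for $p<2$.* Fix $0<\eta<w(0)/2$, and now put $v=(w-\eta)^+$. Let $Y_0=0$ and $W_i=Ev(Y_i)$. As long as $W_{i-1}\ge\eta$, define

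$$Y_i=Y_{i-1}+t_i\,v(Y_{i-1})^{1/p}r_i,\qquad t_i=\varepsilon W_{i-1}^{-1/p}.$$

Each increment has $L_p$ norm exactly $\varepsilon$. The steps are uniformly $O(\varepsilon)$ and are taken only from points where $w>\eta$. For small $\varepsilon$ the process therefore stays in the compact interval $\{w\ge\eta/2\}$.

Let $v(y)>0$ and $z=t_iv(y)^{1/p}$. For small $\varepsilon$, Taylor's formula and the inequalities $w-\eta\le v\le w$ give

$$\frac{v(y+z)+v(y-z)}2\ge v(y)-\frac{1+\eta}\beta\,w(y)^{1-\beta}z^2\ge v(y)\Big(1-\frac{1+\eta}\beta\,t_i^2\Big).$$

The outer inequality is trivial when $v(y)=0$. Taking expectations and using Bernoulli's inequality, we obtain

$$W_i^\beta\ge W_{i-1}^\beta\big(1-(1+\eta)t_i^2\big)=W_{i-1}^\beta-(1+\eta)\varepsilon^2.$$

The construction can thus be continued for

$$m=\Big\lfloor\frac{(w(0)-\eta)^\beta-\eta^\beta}{(1+\eta)\varepsilon^2}\Big\rfloor$$

steps, and $u=1+Y_m$ has $\nu_p(u,\varepsilon)\ge m$. Let $\varepsilon\to0$ and then $\eta\to0$, recalling that $w(0)^\beta=\kappa_p$.

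*Lower bound for $p\ge2$.* Take a martingale $Y_0=0,\dots,Y_m$ in $[-1,1]$ with

$$\kappa=\sum_jE|Y_j-Y_{j-1}|^p>\kappa_p-\eta.$$

We may assume that each step uses a finite block of new signs. To see this, generate the steps from independent uniform variables $U_1,\dots,U_m$ by conditional quantile functions. Replace $Y_j$ by the conditional expectation of $Y_m$ given the first $l$ binary digits of each of $U_1,\dots,U_j$. This converges to $Y_j$ in $L_p$ as $l\to\infty$.

We equalize the increments by a random delay. Use finitely many initial signs to generate $\zeta\in\{1,\dots,M\}$, taking each value with probability at least $(1-\eta)/M$. At time $t=1,\dots,M+m$, read a new block of signs. Use it to perform step $t-\zeta$ of $Y$ if $1\le t-\zeta\le m$, and otherwise stay in place.

This is a martingale in $[-1,1]$. For $m<t\le M+1$, its increment at time $t$ has $p$-th absolute moment at least $(1-\eta)\kappa/M$. Take $M=\lfloor(1-\eta)\kappa\varepsilon^{-p}\rfloor$, and let $u$ be one plus the final value. Then $\nu_p(u,\varepsilon)\ge M+1-m$. Let $\varepsilon\to0$ and then $\eta\to0$. ∎

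*Proof of Theorem 1.* Part (i) follows from (3), Lemma 2 and Lemma 4, since $\varepsilon^{q-3/2}\to0$.

For (ii), fix a pattern $u\le2$ and an integer $l$. At most $l$ fluctuations begin before time $l$. The increment $\Delta$ over any fluctuation satisfies $\varepsilon^q\le2^{q-2}E\Delta^2$. By orthogonality,

$$\varepsilon^q\nu_p(u,\varepsilon)\le l\varepsilon^q+2^{q-2}E(u-u_l)^2.$$

Letting $\varepsilon\to0$ and then $l\to\infty$ shows that $\varepsilon^q\nu_p(u,\varepsilon)\to0$. The first assertion now follows from (4).

For the second assertion, let $M$ be a power of two. We construct a function $z_M$ of finitely many signs, with $|z_M|\le1$ and mean zero, whose martingale has

$$m\text{ fluctuations of size }m^{-1/q}/8\quad\text{for every power of two }m\le M.\tag{6}$$

If $p>2$, use the first $\log_2M$ signs to select one of the next $M$ signs uniformly, and let $z_M$ be the selected sign. Split those $M$ signs into $m$ equal consecutive blocks. The increment over each block has norm $m^{-1/p}$.

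If $p\le2$, let $z_M=\sin((r_1+\dots+r_M)/\sqrt M)$, and split the signs in the same way. Let $S$ be the sum over one block, of length $l=M/m$. The $L_1$ norm of the increment over this block is at least

$$E(z_M\operatorname{sgn}S)=\cos^{M-l}(M^{-1/2})\;E\sin(|S|/\sqrt M).$$

The first factor is at least $(1-1/(2M))^M\ge1/2$. From $ES^2=l$ and $ES^4\le3l^2$ we get $E|S|\ge\sqrt{l/3}$ and $E|S|^3\le\sqrt3\,l^{3/2}$. Since $\sin x\ge x-x^3/6$ for $x\ge0$, the second factor is at least $\sqrt3/(6\sqrt m)$. This proves (6).

Put $b(\varepsilon)=\sqrt{a(\varepsilon)}+\sqrt\varepsilon$ and $c_j=2^{-(j+4)q-1}$. Choose $\varepsilon_j\downarrow0$ with $\varepsilon_j\le2^{-j-4}$ and $b\le c_j$ on $(0,\varepsilon_j]$. Choose powers of two $M_j\ge\varepsilon_{j+1}^{-q}$, and let

$$u=1+\sum_{j\ge1}2^{-j}z_{M_j},$$

where the summands use disjoint consecutive groups of signs. This is a pattern bounded by 2.

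For $\varepsilon_{j+1}<\varepsilon\le\varepsilon_j$, apply (6) to the $j$-th summand, with $m$ the largest power of two not exceeding $(2^{-j-4}/\varepsilon)^q$. We get

$$\nu_p(u,2\varepsilon)\ge c_j\varepsilon^{-q}\ge b(\varepsilon)\varepsilon^{-q}.$$

By (2) with $\delta=\varepsilon/2$, some $f\in G$ has

$$\varepsilon^qN_p(\varepsilon)\ge b(\varepsilon)-4T\varepsilon^{q-1}\qquad(\varepsilon\le\varepsilon_1).$$

Almost surely, the right side exceeds $\sqrt{a(\varepsilon)}$ for all small $\varepsilon$. ∎

*Proof of Theorem 2.* (i) Write $\sigma=\sigma(\varphi)$. By (3) and (4), it suffices to show that $\varepsilon^2\sup_u\nu_1(u,\varepsilon)\to\sigma^2$, where $u$ ranges over the patterns with the law of $\varphi$.

For the lower bound, let $S_m=r_1+\dots+r_m$. Using the later signs to break ties, construct a uniform variable $U$, symmetric in $r_1,\dots,r_m$, such that $S_m$ is a nondecreasing function of $U$. Let $u$ be the nondecreasing function of $U$ that has the law of $\varphi$. For $i\le m$,

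$$\|u_i-u_{i-1}\|_1\ge E(ur_i)=\frac{E(uS_m)}m=\frac1{\sqrt m}\int_0^\infty E\Big[\frac{S_m}{\sqrt m}\,1_{\{U>1-\alpha(t)\}}\Big]dt.$$

The integrand is nonnegative. By the central limit theorem and $ES_m^2=m$, it tends to $\int_{1-\alpha(t)}^1\Phi^{-1}=I(\alpha(t))$. Let $0<\sigma'<\sigma$. Fatou's lemma shows that, for all large $m$, this pattern has $m$ fluctuations of size $\sigma'/\sqrt m$. The lower bound follows.

For the upper bound we may assume $\sigma<\infty$. Suppose that $u$ has $k$ fluctuations, with endpoints $m_i<n_i$. Let

$$Y_j^t=P(u>t\mid r_1,\dots,r_j),\qquad L(t)=\sum_{i\le k}\|Y^t_{n_i}-Y^t_{m_i}\|_1.$$

Since $u_j=\int_0^\infty Y_j^t\,dt$, we have $k\varepsilon\le\int_0^\infty L(t)\,dt$. Lemma 3, applied to $2Y^t-1$ sampled at zero and at the endpoints, gives $L(t)\le(I(\alpha(t))+\theta_k)\sqrt k$.

A second bound comes from the entropy argument of Neyman (2013). Let $\alpha=\alpha(t)>0$ and $\pi_j=Y_j^t/\alpha$. The numbers $E\pi_j\log\pi_j$ increase from 0 and never exceed $\log(1/\alpha)$. For $m<n$, Pinsker's inequality gives

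$$\|\pi_n-\pi_m\|_1^2\le2E\pi_n\log(\pi_n/\pi_m)=2(E\pi_n\log\pi_n-E\pi_m\log\pi_m).$$

By the Cauchy–Schwarz inequality, $L(t)\le\alpha\sqrt{2k\log(1/\alpha)}$. Altogether,

$$\varepsilon\sqrt k\le\int_0^\infty\min\Big(I(\alpha(t))+\theta_k,\ \alpha(t)\sqrt{2\log(1/\alpha(t))}\Big)dt.$$

The second entry of the minimum is integrable, because it is bounded and is asymptotic to $I(\alpha)$ as $\alpha\to0$. By dominated convergence, the upper limit of the right side as $k\to\infty$ is at most $\sigma$. This proves (i).

(ii) If $\mathcal E$ is uniformly integrable, choose $M$ with $\int(f-M)^+\le\varepsilon/4$ for all $f\in\mathcal E$. Let $u$ have the law of such an $f$. Each $\varepsilon$-fluctuation of $(u_i)$ is an $\varepsilon/2$-fluctuation, in $L_1$ and hence in $L_2$, of the martingale of $\min(u,M)$. As $E\min(u,M)^2\le M$, orthogonality gives $\nu_1(u,\varepsilon)\le4M/\varepsilon^2$. Now use (4) and the monotonicity of $N_1$.

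For the converse, let $U$ be the uniform variable with binary digits $(1-r_i)/2$, and let $A_i=\{r_1=\dots=r_i=1\}$. Every pattern satisfies

$$\|u_i-u_{i-1}\|_1\ge E(ur_i1_{A_{i-1}})=E(u1_{A_i})-E(u1_{A_{i-1}\setminus A_i}).\tag{7}$$

If $\mathcal E$ is not uniformly integrable, there is a $c>0$ such that, for every $m$, some $\varphi\in\mathcal E$ puts mass at least $c$ on a set of measure $2^{-m}$. Let $u$ be the nonincreasing function of $U$ with the law of $\varphi$. Then $E(u1_{A_i})\ge c$ for $i\le m$, while the subtracted terms in (7) have sum at most 1. Hence $\nu_1(u,c/2)\ge m-2/c$. The family of $u$ lies in $\mathcal E$ and $m$ is arbitrary, so (3) gives $\sup_{\mathcal E}E\,N_1(c/4)=\infty$.

(iii) Take positive integers $l_j\ge b(2^{-j-2})+4^j$, and let

$$u=\sum_{j\ge1}2^{l_j-j}1_{A_{l_j}}.$$

The $j$-th term contributes $2^{-j}$ to $E(ur_i1_{A_{i-1}})$ if $i\le l_j$, and zero otherwise. By (7), $\nu_1(u,2^{-j})\ge l_j$. By (2), some $f\in D$ has

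$$N_1(\varepsilon)\ge l_j-2^{j+4}T\qquad(2^{-j-2}<\varepsilon\le2^{-j-1},\ j\ge1).$$

Almost surely this is at least $b(\varepsilon)$ for all large $j$. ∎

*Proof of Theorem 3.* We first show that any accuracy $\delta>0$ can be reached, uniformly on $G(g)$, with a finite random number of observations. The device is two-stage sampling, as in Stein (1945).

Every translate $h$ of $g$ satisfies

$$\|h-P_lh\|_p\le2^d\sup_{|y|_\infty\le2^{-l}}\|g-g(\cdot+y)\|_p.$$

By Minkowski's inequality, the same bound holds for every $f\in G(g)$. Choose $l$ so that it is at most $\delta/2$.

Take $m$ observations, and find the smallest box $[-s,s)^d$, with $s$ an integer, that contains them. By exchangeability, the expected mass outside the box is at most $1/(m+1)$. Let $K$ be the number of dyadic cells of side $2^{-l}$ in the box. Take $Km^2$ further observations, and let $F$ be their histogram on the whole grid of side $2^{-l}$.

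The cells in the box contribute at most $\sqrt{K/(Km^2)}=1/m$ to $E\|F-P_lf\|_1$. The other cells contribute at most $2/(m+1)$. For step functions on this grid, $\|\cdot\|_p\le2^{ld}\|\cdot\|_1$. Thus $m\ge6\cdot2^{ld}/\delta$ ensures that $E\|F-f\|_p\le\delta$.

Now choose $1\ge\varepsilon_1>\varepsilon_2>\dots\to0$ with $b\ge2k+4$ on $(0,\varepsilon_k]$, and put $\delta_k=2^{-k}\varepsilon_k/3$. Run the procedure with accuracies $\delta_1,\delta_2,\dots$ in turn, each time on new observations. Call the outputs $F_1,F_2,\dots$, and put $F_0=g$. Let $f_n$ be the last of these that is available at time $n$.

The errors $e_k=\|F_k-f\|_p$ satisfy $e_0\le2\|g\|_p$ and $Ee_k\le\delta_k$ for $k\ge1$. They are almost surely summable, and every stage ends, so the estimate is consistent. The length of its path is at most $e_0+2\sum_{k\ge1}e_k$, which has mean at most $2\|g\|_p+1$.

Finally, compare $(F_k)$ with the constant sequence $f$ in (1). For $\varepsilon_{k+1}<\varepsilon\le\varepsilon_k$ this gives

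$$E\,N_p(\varepsilon)\le2\sum_{j\ge0}P(e_j>\varepsilon/3)\le2(k+1)+2\sum_{j>k}2^{-j}\le2k+4\le b(\varepsilon).\qquad∎$$

## References

Adams, T.M., Nobel, A.B.: On density estimation from ergodic processes. *Ann. Probab.* **26**, 794–804 (1998)

Avigad, J., Rute, J.: Oscillation and the mean ergodic theorem for uniformly convex Banach spaces. *Ergodic Theory Dynam. Systems* **35**, 1009–1027 (2015)

Backhoff-Veraguas, J., Zhang, X.: Specific Wasserstein divergence between continuous martingales. arXiv:2404.19672 (2024)

Birgé, L.: On estimating a density using Hellinger distance and some other strange facts. *Probab. Theory Related Fields* **71**, 271–291 (1986)

De Meyer, B.: Price dynamics on a stock market with asymmetric information. *Games Econom. Behav.* **69**, 42–71 (2010)

Devroye, L.: On arbitrarily slow rates of global convergence in density estimation. *Z. Wahrscheinlichkeitstheorie verw. Gebiete* **62**, 475–483 (1983)

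Devroye, L.: Another proof of a slow convergence result of Birgé. *Statist. Probab. Lett.* **23**, 63–67 (1995)

Hjort, N.L., Fenstad, G.: On the last time and the number of times an estimator is more than ε from its target value. *Ann. Statist.* **20**, 469–489 (1992)

Jones, R.L., Kaufman, R., Rosenblatt, J.M., Wierdl, M.: Oscillation in ergodic theory. *Ergodic Theory Dynam. Systems* **18**, 889–935 (1998)

Jones, R.L., Ostrovskii, I.V., Rosenblatt, J.M.: Square functions in ergodic theory. *Ergodic Theory Dynam. Systems* **16**, 267–305 (1996)

Kelly, K.T., Mayo-Wilson, C.: Causal conclusions that flip repeatedly and their justification. In: *Proceedings of the 26th Conference on Uncertainty in Artificial Intelligence* (2010)

Krengel, U.: On the speed of convergence in the ergodic theorem. *Monatsh. Math.* **86**, 3–6 (1978)

Mertens, J.-F., Zamir, S.: The maximal variation of a bounded martingale. *Israel J. Math.* **27**, 252–276 (1977)

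Neyman, A.: The maximal variation of martingales of probabilities and repeated games with incomplete information. *J. Theoret. Probab.* **26**, 557–567 (2013)

Rosenthal, H.P.: On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. *Israel J. Math.* **8**, 273–303 (1970)

Stein, C.: A two-sample test for a linear hypothesis whose power is independent of the variance. *Ann. Math. Statist.* **16**, 243–258 (1945)
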